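# Widths and entropy of strong solutions with bounded measurable drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangpi and Wang approach mean field games with common noise through the precompactness of the set of strong solutions of SDEs with uniformly bounded measurable drift. We determine how compact this set is. For a constant invertible diffusion matrix in dimension $d$ and a fixed square integrable initial condition, its Kolmogorov $n$-width in $L^2$ has exact order $1/\log n$, and its metric entropy has exact order $\varepsilon^{-(d+2)}$. The Malliavin compactness criterion is therefore optimal for linear approximation, but not for covering. When the common state starts from a deterministic point, we also show that the conditional expectations, given the common noise, of bounded Lipschitz functions of the terminal state have polynomially decaying widths.

## 1. Introduction

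An SDE with nondegenerate additive noise and bounded measurable drift has a unique strong solution [16, 15]. The solution is Malliavin differentiable, with bounds that depend on the drift only through its supremum norm [11]. By the criterion of Da Prato, Malliavin and Nualart [4], the solutions for all drifts with a given bound then form a precompact set $\mathcal X$. Tangpi and Wang [14] base a fixed point argument for mean field games (MFGs) with common noise on this fact. Galeati and Ling [6] obtain related compactness results from stability estimates in negative Sobolev norms. None of these results says how many random variables are needed to span $\mathcal X$ up to an error $\varepsilon$, or how many balls are needed to cover it. The first number matters whenever functionals of the noise are represented linearly in fixed features, as in chaos expansions [7] or signature methods for MFGs [12].

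In this paper we determine the exact order of the logarithm of both numbers. Spanning $\mathcal X$ takes $\exp(\Theta(1/\varepsilon))$ features in every dimension, however they are chosen. Covering it takes $\exp(\Theta(\varepsilon^{-(d+2)}))$ balls. The closest quantitative results we know address different questions. They concern chaos truncation for a given equation [7], the Euler scheme for measurable drift [5], and the quantization and average widths of the law of a single diffusion [3]. For parametric PDEs, holomorphic dependence on the coefficients gives polynomial widths under suitable assumptions [2]. Our lower bound rules out any such rate for $\mathcal X$.

The picture changes for the conditional laws through which players interact in an MFG. Averaging over the idiosyncratic noise restores polynomial widths, even when one conditions on the whole path of the common noise. The reason is that conditioning a Brownian motion on finitely many *random* dates is, on average, an operator of Schatten class.

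Our upper bounds for $\mathcal X$ refine classical tools: the chaos argument of [4], Zvonkin's transformation [16], and the entropy estimates of [9]. The lower bound on the widths encodes about $1/\varepsilon$ bits of the drift in a phase of the solution and recovers each bit by reflecting one Brownian bridge. The step from there to a dimension bound is the idea behind Nayak's bound for quantum random access codes [13]. We carry it out with the trace method of Ahlswede and Winter [1].

## 2. Setting and Main Results

Let $W$ and $W^0$ be independent Brownian motions in $\mathbb R^{d_I}$ and $\mathbb R^{d_C}$, and let $(\xi,\xi^c)$ be independent of them. Here $d_I\ge1$, $d_C\ge0$ and $d:=d_I+d_C$. The case $d_C=0$ is that of an ordinary SDE. Following [14], consider on $[0,T]$ the system

$$
\begin{cases}
d\widetilde X_t=\tilde b(t,\widetilde X_t,X^c_t)\,dt+\sigma\,dW_t+\sigma^0\,dW^0_t,&\widetilde X_0=\xi,\\
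dX^c_t=b^c(t,X^c_t)\,dt+\sigma^c\,dW^0_t,&X^c_0=\xi^c.
\end{cases}\tag{1}
$$

**Assumption 2.1.** The matrices $\sigma,\sigma^0,\sigma^c$ are constant, and $\sigma,\sigma^c$ are invertible. The function $b^c$ is bounded and Borel. The pair $(\xi,\xi^c)$ is square integrable.

Fix these data and a number $K>0$. Let $\mathcal X\subset\mathbb H^2$ be the set of solutions $X=(\widetilde X,X^c)$ as $\tilde b$ ranges over the Borel functions with $|\tilde b|\le K$. Here $\mathbb H^2$ is the space of progressive processes with the norm of $L^2([0,T]\times\Omega)$. Let $\mathcal X_T\subset L^2(\Omega;\mathbb R^d)$ be the set of their terminal values. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

**Definition 2.2.** For a subset $\mathcal A$ of a Hilbert space, the *Kolmogorov width* is

$$\mathsf w_n(\mathcal A):=\inf_{\dim E\le n}\ \sup_{x\in\mathcal A}\operatorname{dist}(x,E),$$

where $E$ ranges over linear subspaces. The *covering number* $N(\mathcal A,\varepsilon)$ is the least number of balls of radius $\varepsilon$ that cover $\mathcal A$.

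The constants $c,C>0$ below depend only on $T$, $K$ and the fixed data. They may change from line to line.

**Theorem 2.3.** *Under Assumption 2.1, for $\mathcal A\in\{\mathcal X,\mathcal X_T\}$ and all $n\ge2$,*

$$\frac c{\log n}\le\mathsf w_n(\mathcal A)\le\frac C{\log n}.$$

**Theorem 2.4.** *Under Assumption 2.1, for $\mathcal A\in\{\mathcal X,\mathcal X_T\}$ and all sufficiently small $\varepsilon>0$,*

$$c\,\varepsilon^{-(d+2)}\le\log N(\mathcal A,\varepsilon)\le C\varepsilon^{-(d+2)}.$$

Let $\mathcal F^0_T$ be the $\sigma$-field generated by $W^0$. We describe the conditional laws of the state by the set

$$\mathcal C:=\Big\{\mathbb E\big[\phi(\widetilde X_T)\mid\mathcal F^0_T\big]:\ (\widetilde X,X^c)\in\mathcal X,\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1\Big\}\subset L^2(\Omega).$$

**Theorem 2.5.** *Suppose that Assumption 2.1 holds, that $d_C\ge1$, and that $\xi^c$ is deterministic. There is $\alpha>0$, depending only on $d_C$, such that $\mathsf w_n(\mathcal C)\le Cn^{-\alpha}$ for all $n\ge1$.*

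We do not determine the best exponent $\alpha$.

The Markovian equilibrium states considered in [14] belong to $\mathcal X$. Our upper bounds therefore hold uniformly over all such games with the given noise, common state, initial law and drift bound. The lower bound of Theorem 2.3 also holds for equilibrium states. Indeed, its proof uses only drifts that do not depend on $x^c$, and each of these defines a game with a single action.

## 3. Linear Approximation: Proof of Theorem 2.3

We begin with reductions that also serve in Section 4. A linear change of time only changes the data, so we may choose $T$ freely in each proof. Put $B=(W,W^0)$, and let $\Sigma$ be the invertible diffusion matrix of (1).

For the upper bounds, we multiply by $\Sigma^{-1}$ and change $K$. It then suffices to treat all equations

$$dX_t=b(t,X_t)\,dt+dB_t,\qquad |b|\le K,\tag{2}$$

with a fixed $X_0\in L^2$. We may take $b$ *smooth*, meaning Borel with bounded spatial derivatives of all orders. This is because mollifying the drift gives solutions that converge in $L^2$ at every time; see [11, Theorem 3.3 and its proof].

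For the lower bounds, we use drifts that point in the first coordinate direction and vanish after $T/2$. Let $Z$ solve (1) with $\tilde b=0$. The total displacement is

$$V:=\int_0^T\tilde b^1(t,X_t)\,dt=X^1_T-Z^1_T=\frac2T\int_{T/2}^T(X^1_t-Z^1_t)\,dt.\tag{3}$$

It is the image of $X$, and also of $X_T$, under a fixed continuous affine map. So it suffices to prove the lower bounds for the set of these variables $V$.

### 3.1. Stability

Let $b$ be smooth, and write $X^{t,x}$ for the solution of (2) started from $x$ at time $t$. On an interval $I=[t_0,t_1]$, define

$$U(t,x):=\mathbb E[X^{t,x}_{t_1}]-x,\qquad \mathcal Gf(t,x):=\int_t^{t_1}P_{r-t}f(r,\cdot)(x)\,dr,$$

where $P$ is the semigroup of $B$. The backward Kolmogorov equation gives $U=\mathcal Gf$ with $f=(\mathrm{Id}+\nabla U)b$. In operator norm we have $|\nabla P_rf|\le r^{-1/2}\|f\|_\infty$, and so $\|\nabla U\|_\infty\le2K|I|^{1/2}(1+\|\nabla U\|_\infty)$. Thus

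$$K|I|^{1/2}\le\tfrac16\quad\Longrightarrow\quad\|\nabla U\|_\infty\le3K|I|^{1/2}\le\tfrac12\ \text{ and }\ |f|\le2K.\tag{4}$$

Set $\|u\|_*:=\sup_{t\in I,\,x}(|u|+|\nabla u|)(t,x)/(1+|x|)$. The next lemma is a form of Zvonkin's argument.

**Lemma 3.1.** *There is $\tau\in(0,1]$, with $K\tau^{1/2}\le1/6$, such that the following holds for $|I|\le\tau$. If $X,X'$ solve (2) on $I$ with smooth drifts $b,b'$ and associated functions $U,U'$, then*

$$\big\|\sup_I|X-X'|\big\|_2\le C\|X_{t_0}-X'_{t_0}\|_2+C\|U-U'\|_*\big(1+\|X'_{t_0}\|_2\big).\tag{5}$$

*Moreover, for smooth $b$ and all $s\le t\le T$,*

$$\big\|X^{s,x}_t-X^{s,x'}_t-(x-x')\big\|_2\le C|t-s|^{1/2}|x-x'|.\tag{6}$$

*Proof.* Let $Y$ be a Brownian motion with an adapted drift bounded by $K$. We first claim that

$$\mathbb E\Big[\int_t^{t_1}|\nabla^2U(r,Y_r)|^2dr\,\Big|\,\mathcal F_t\Big]\le C|I|,\qquad t\in I.\tag{7}$$

By Brownian scaling, it suffices to bound the left side by $C\|f\|_\infty^2$ when $|I|=1$, $U=\mathcal Gf$, and the drift of $Y$ is bounded by $1$. By Girsanov's theorem and the Cauchy–Schwarz inequality, it is at most

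$$C\sup_x\Big(\int_t^{t_1}P_{r-t}|\nabla^2U(r,\cdot)|^4(x)\,dr\Big)^{1/2}.$$

The interior estimate for the heat equation [10] gives $\|\nabla^2U\|_{L^p(I\times Q)}\le C_p\|f\|_\infty$ for every unit cube $Q$ and $1<p<\infty$. The space-time $L^{(d+1)/d}$ norms of the heat kernel on $[0,1]\times Q$ are summable over the lattice cubes $Q$. Hölder's inequality with $p=4(d+1)$ now proves (7).

Put $\Delta=X-X'$, $\Delta^*_t=\sup_{[t_0,t]}|\Delta|$ and $\zeta=\|U-U'\|_*\sup_I(1+|X'|)$. The process $M_t=\Delta_t+U(t,X_t)-U'(t,X'_t)$ satisfies

$$dM_t=\big(\nabla U(t,X_t)-\nabla U'(t,X'_t)\big)dB_t,\qquad|M_t-\Delta_t|\le\tfrac12|\Delta_t|+\zeta.$$

Let $\Theta_t=\int_0^1|\nabla^2U(t,X'_t+\theta\Delta_t)|^2d\theta$. Doob's inequality gives

$$\mathbb E(\Delta^*_{t_1})^2\le C\,\mathbb E\Big[|\Delta_{t_0}|^2+\zeta^2+\int_I\Theta_t(\Delta^*_t)^2dt\Big].$$

The process $(\Delta^*)^2$ is adapted, increasing and absolutely continuous. Integrating by parts and applying (7) to $X'+\theta\Delta$, we get

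$$\mathbb E\int_I\Theta_t(\Delta_t^*)^2dt\le C|I|\,\mathbb E(\Delta^*_{t_1})^2.$$

For small $\tau$ this term is absorbed, which proves (5).

For (6) with $t-s\le\tau$, take $I=[s,t]$ and $b=b'$. Then

$$\Delta_t-\Delta_s=M_t-M_s+U(s,x)-U(s,x').$$

The last integral estimate and (5) bound $\|M_t-M_s\|_2$ by $C|I|^{1/2}|x-x'|$, and (4) bounds the remaining difference. For $t-s>\tau$, iterate (5). ∎

### 3.2. Malliavin calculus and the upper bound

Take $T=1$. Let $\mathcal S$ be the set of real functionals $F\in\mathbb D^{1,2}$ of $B$ such that

$$\|F\|_2\le1,\qquad\mathbb E|D_sF|^2\le1,\qquad\mathbb E|D_sF-D_{s'}F|^2\le|s-s'|\qquad(s,s'\in[0,1]).$$

This set is precompact by [4]. We need a quantitative version.

**Proposition 3.2.** *For every integer $J\ge1$ there is a subspace $E_J$ with $\log\dim E_J\le C2^J$ such that $\operatorname{dist}(F,E_J)\le C2^{-J}$ for all $F\in\mathcal S$.*

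*Proof.* Consider the Haar basis of $L^2([0,1];\mathbb R^d)$. Level $0$ consists of constants. Level $j\ge1$ consists of functions supported on intervals of length $2^{1-j}$. Each level $j$ has at most $k_j:=d2^j$ elements.

Products of Hermite polynomials in the variables $\int h\cdot dB$, with $h$ in the Haar basis, form an orthogonal basis of $L^2(\sigma(B))$. Let $\mathcal N_j$ multiply each such product by its degree in the variables of level $j$. For $F\in\mathcal S$,

$$\langle F,\mathcal N_jF\rangle=\sum_{h\text{ of level }j}\mathbb E\langle DF,h\rangle^2\le C2^{-j}.$$

Indeed, for $j\ge1$ the Hölder condition bounds each term by $C4^{-j}$.

Put $n_j=2^{2J-j+|j-J|/2}$. Let $E_J$ be spanned by the products whose degree in level $j$ is at most $n_j$ for every $j$. Then

$$\operatorname{dist}(F,E_J)^2\le\sum_j\frac{\langle F,\mathcal N_jF\rangle}{n_j}\le C4^{-J}\sum_j2^{-|j-J|/2}\le C4^{-J}.$$

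Level $j$ contributes to $\log\dim E_J$ at most

$$\log\binom{k_j+\lfloor n_j\rfloor}{k_j}\le\min\Big\{k_j\log\big(e+en_j/k_j\big),\ n_j\log\big(e+ek_j/n_j\big)\Big\}.$$

This is at most $C2^{J-i}(1+i)$ for $j=J-i$, and at most $C2^{J-i/2}(1+i)$ for $j=J+i$. Summing over $i\ge0$ completes the proof. ∎

For smooth $b$, put $V_t(x)=\int_0^tb(r,X^{0,x}_r)\,dr$. Let $\mathsf J_{s,t}$ be the derivative of $y\mapsto X^{s,y}_t$ at $y=X^{0,x}_s$. Then $D_sV_t(x)=(\mathsf J_{s,t}-\mathrm{Id})1_{\{s\le t\}}$. By (6) and the flow property,

$$\mathbb E\big[|\mathsf J_{s,t}-\mathrm{Id}|^2\mid\mathcal F_s\big]\le C(t-s),\qquad \mathsf J_{s,t}-\mathsf J_{s',t}=\mathsf J_{s',t}(\mathsf J_{s,s'}-\mathrm{Id})\quad(s\le s'\le t).$$

Hence each coordinate of $V_t(x)$ lies in $C\mathcal S$. This is the estimate of [11], with the exponent $1$ that was pointed out in [14].

The map $(t,x)\mapsto V_t(x)\in L^2$ is bounded and Lipschitz, uniformly in $b$. Let $\varepsilon=2^{-J}$, and partition $[0,1]\times[-1/\varepsilon,1/\varepsilon]^d$ into $O(\varepsilon^{-2d-1})$ cells $Q$ of diameter at most $\varepsilon$. Consider the span of the process $X_0+B_t$ and the processes

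$$1_Q(t,X_0)\,F,\qquad F\in(E_J)^d.$$

Its dimension is at most $e^{C/\varepsilon}$. We have $X_t=X_0+B_t+V_t(X_0)$ and $\mathbb P(|X_0|>1/\varepsilon)\le C\varepsilon^2$. So the span contains a process within $C\varepsilon$ of $X$ in $L^2(\Omega)$, uniformly in $t$. Evaluating at $T$, or projecting orthogonally onto $\mathbb H^2$, gives the upper bounds.

### 3.3. The lower bound

Take $T=4$, and use drifts that depend only on time and on the first coordinate. After a rescaling of space, that coordinate solves $dX_t=b(t,X_t)\,dt+dB_t$. In this subsection $X$ and $B$ are real valued, $(\mathcal F_t)$ is generated by $X_0$ and $B$, and Hilbert spaces are complex.

Let $a\le1/6$ be a small constant, let $m$ be a large integer, and put $h=1/m$, $t_j=jh$ and $I_j=(t_{j-1},t_j]$. For $\mathbf s\in\{-1,1\}^m$ and $\theta\in[0,2\pi]$, define

$$b(t,x)=\begin{cases}a\,s_j\cos(\sqrt m\,x),&t\in I_j,\ 1\le j\le m,\\ a\cos(mx+\theta),&1<t\le2,\\0,&t>2.\end{cases}$$

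The unit vector $\psi_{\mathbf s}:=e^{imX_1}\in L^2(\mathcal F_1)$ does not depend on $\theta$. The constants $C$ below do not depend on $a$ or $m$.

Suppose that all the resulting variables $V$ in (3) are within $\eta/m$ of a subspace $E$ of dimension $n$. We show in three steps that $\log n\ge cm$ if $\eta$ is a sufficiently small constant.

*Step 1: The vectors $\psi_{\mathbf s}$ are close to a subspace of dimension at most $n$.* Put $\beta_t=B_{1+t}-B_1$. For $y\in\mathbb R$, let $v$ solve

$$\dot v_t=a\cos Y_t,\qquad Y_t=y+m\beta_t+mv_t,\qquad v_0=0,$$

and set $G(y)=v_1$. The random function $G$ is $2\pi$-periodic and independent of $\mathcal F_1$. We have $V=\int_0^1b(t,X_t)\,dt+G(mX_1+\theta)$, and therefore

$$\frac1{2\pi}\int_0^{2\pi}Ve^{-i\theta}d\theta=\psi_{\mathbf s}\widehat G,\qquad\widehat G:=\frac1{2\pi}\int_0^{2\pi}G(y)e^{-iy}dy.$$

In particular, $\psi_{\mathbf s}\widehat G$ is within $\eta/m$ of $E$.

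Itô's formula for $\cos Y$ gives

$$v_t=-2ah\int_0^t\sin Y_r\,d\beta_r-2a^2h\int_0^t\sin Y_r\cos Y_r\,dr-2ah^2(\cos Y_t-\cos y).$$

Thus $\|mv_t\|_2\le Ca$. Replacing $Y_r$ by $y+m\beta_r$ in the stochastic integral then changes $v_1$ by at most $Ca^2h$ in $L^2$. Taking the Fourier coefficient, we obtain

$$\Big\|\widehat G-iah\int_0^1e^{im\beta_r}d\beta_r\Big\|_2\le Cah(a+h).$$

Hence $\|\widehat G\|_2\ge ah/2$ when $a$ is small and $m$ is large.

The operator $F\mapsto\mathbb E[F\,\overline{\widehat G}\mid\mathcal F_1]/\|\widehat G\|_2^2$ has norm at most $2m/a$, and it maps $\psi_{\mathbf s}\widehat G$ to $\psi_{\mathbf s}$. The image $E'\subset L^2(\mathcal F_1)$ of $E$ therefore satisfies

$$\operatorname{dist}(\psi_{\mathbf s},E')\le2\eta/a\qquad\text{for all }\mathbf s.\tag{8}$$

*Step 2: Each sign can be read from $\psi_{\mathbf s}$.* Let $R_j$ reflect the path of $B$ on $I_j$ about its linear interpolation, leaving $X_0$ and the rest of the path unchanged. This is a measure-preserving involution. Put

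$$A_j=\int_{I_j}\cos\big(\sqrt m\,(X_{t_{j-1}}+B_t-B_{t_{j-1}})\big)dt,\qquad\Phi_j=A_j-A_j\circ R_j,\qquad\chi_j=\operatorname{sign}\Phi_j,$$

with $\operatorname{sign}0=0$. Define an operator on $L^2(\mathcal F_1)$ by

$$O_jF:=i\chi_j\,(F\circ R_j).$$

Since $\chi_j\circ R_j=-\chi_j$, this is a self-adjoint contraction. It depends on $\mathbf s$ only through $s_1,\dots,s_{j-1}$. With $\delta_j=X_1-X_1\circ R_j$, taking real parts gives

$$\langle O_j\psi_{\mathbf s},\psi_{\mathbf s}\rangle=\mathbb E[\chi_j\sin(m\delta_j)].$$

By scaling, $\mathbb E[\,|\Phi_j|\mid\mathcal F_{t_{j-1}}]=h\,\gamma(\sqrt mX_{t_{j-1}})$, where

$$\gamma(y)=2\,\mathbb E\Big|\int_0^1\sin(y+tB_1)\sin(B_t-tB_1)\,dt\Big|.$$

For each $y$, the integral is a continuous functional of the path that is not identically zero. As Wiener measure has full support, $\gamma(y)>0$. The function $\gamma$ is continuous and periodic, so $\gamma\ge c_0>0$.

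Let $\Delta_j=X_{t_j}-X_{t_j}\circ R_j$. On $I_j$ the drift is bounded by $a$ and has Lipschitz constant $a\sqrt m$. Consequently,

$$|\Delta_j|\le2ah,\qquad|\Delta_j-as_j\Phi_j|\le Ch^{3/2}.$$

After time $t_j$, the processes $X$ and $X\circ R_j$ solve the same equation with the same noise. Apply (4) on $[0,1]$ with drift bound $a$, and apply (6) with drift bound $1$. This gives

$$\big|\mathbb E[\delta_j\mid\mathcal F_{t_j}]-\Delta_j\big|\le\tfrac12|\Delta_j|,\qquad\mathbb E\,\delta_j^2\le Ca^2h^2.$$

Since $\chi_j$ is $\mathcal F_{t_j}$-measurable and $|\sin z-z|\le z^2$,

$$s_j\langle O_j\psi_{\mathbf s},\psi_{\mathbf s}\rangle\ge m\,\mathbb E\big[s_j\chi_j\Delta_j-\tfrac12|\Delta_j|\big]-Ca^2\ge\tfrac12ac_0-Ch^{1/2}-Ca^2.$$

We now fix $a$ small and put $\kappa=ac_0/4$. For all large $m$,

$$s_j\langle O_j\psi_{\mathbf s},\psi_{\mathbf s}\rangle\ge\kappa\qquad\text{for all }j\text{ and }\mathbf s.\tag{9}$$

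*Step 3: The dimension is exponential in $m$.* Choose $\eta=a\kappa/8$, and let $\mathsf P$ be the orthogonal projection onto $E'$. Define self-adjoint operators on $E'$ by

$$H_j=\mathsf PO_j\mathsf P,\qquad S_k=\sum_{j\le k}s_jH_j.$$

By (8) and (9), $s_j\langle H_j\mathsf P\psi_{\mathbf s},\mathsf P\psi_{\mathbf s}\rangle\ge\kappa-4\eta/a=\kappa/2$. So for every $\mathbf s$, the operator $S_m$ has an eigenvalue of at least $\kappa m/2$.

Now let $\mathbf s$ be uniformly distributed, and let $\lambda>0$. The operators $S_{k-1}$ and $H_k$ depend only on $s_1,\dots,s_{k-1}$. The Golden–Thompson inequality, $\operatorname{tr}e^{S+H}\le\operatorname{tr}(e^Se^H)$ for self-adjoint matrices, gives

$$\mathbb E_{\mathbf s}\operatorname{tr}e^{\lambda S_k}\le\mathbb E_{\mathbf s}\operatorname{tr}\big(e^{\lambda S_{k-1}}\cosh(\lambda H_k)\big)\le e^{\lambda^2/2}\,\mathbb E_{\mathbf s}\operatorname{tr}e^{\lambda S_{k-1}}.$$

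Hence $e^{\lambda\kappa m/2}\le ne^{m\lambda^2/2}$. With $\lambda=\kappa/2$ this reads $\log n\ge\kappa^2m/8$.

Given $n\ge2$, take $m=\lceil C\log n\rceil$ with $C$ large. Then no subspace of dimension $n$ approximates all the variables $V$ within $\eta/m$. This completes the proof of Theorem 2.3. ∎

## 4. Covering Numbers: Proof of Theorem 2.4

### 4.1. The upper bound

**Lemma 4.1.** *If $|I|\le1$, the set $\{\mathcal Gf:|f|\le2K\}$ can be partitioned into at most $\exp(C\varepsilon^{-(d+2)})$ sets of $\|\cdot\|_*$-diameter at most $\varepsilon$.*

*Proof.* Extend $f$ by zero outside $I$. Choose $\chi\in C_c^\infty(0,\infty)$ with $\sum_{l\ge0}\chi(4^lr)=1$ for $r\in(0,1]$. Then $\mathcal Gf=\sum_lu_l$, where

$$u_l(t,x)=\int_0^\infty\chi(4^lr)\,P_rf(t+r,\cdot)(x)\,dr.$$

Differentiating the kernel shows that $2^l(u_l,\nabla u_l)$ is bounded and Lipschitz as a function of $(4^lt,2^lx)$, uniformly in $l$ and $f$.

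Let $Q$ be a unit cube. In the rescaled variables, $I\times Q$ is covered by $2^{l(d+2)}$ unit cubes of $\mathbb R^{d+1}$. On each of them, a uniformly bounded and uniformly Lipschitz family has a $\delta$-net for the supremum norm with at most $\exp(C\delta^{-(d+1)})$ elements [9].

Given $L$, discard the terms with $l>L$. For $l\le L$, use the accuracy

$$\delta_l=2^{-(1+\nu)(L-l)},\qquad\nu=\frac1{2d+2}.$$

The total error in $(\mathcal Gf,\nabla\mathcal Gf)$ is at most $\sum_{l\le L}2^{-l}\delta_l+C2^{-L}\le C2^{-L}$. The logarithm of the size of the net is at most

$$C\sum_{l\le L}2^{l(d+2)}\,2^{(d+3/2)(L-l)}\le C2^{L(d+2)}.$$

So accuracy $\varepsilon$ on $I\times Q$ costs entropy $C\varepsilon^{-(d+2)}$, and it costs nothing when $\varepsilon$ is large. On the cube $z+[0,1]^d$, $z\in\mathbb Z^d$, we only need accuracy $c\varepsilon(1+|z|)$. The lemma follows because $\sum_z(1+|z|)^{-(d+2)}<\infty$. ∎

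Split $[0,T]$ into finitely many intervals of length at most $\tau$. By (4), the function $U$ of a smooth drift on each interval belongs to the set of Lemma 4.1. Group together the drifts whose functions $U$ fall into the same class on every interval. There are at most $\exp(C\varepsilon^{-(d+2)})$ groups. Within a group, iterating (5) gives $\sup_t\|X_t-X'_t\|_2\le C\varepsilon$. This proves the upper bound.

### 4.2. The lower bound

We return to (1), with $T=4$. Let $\ell=1/m$ for an integer $m$. Split $[1,2]\times[0,1]^d$ into $M=m^{d+2}$ cells $Q$ of duration $\ell^2$ and side $\ell$, with lower corners $(t_Q,x_Q)$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^{d+1})$. For $\mathbf s\in\{-1,1\}^M$, put

$$u_{\mathbf s}(t,x)=\ell^2\sum_Qs_Q\,\varphi\Big(\frac{t-t_Q}{\ell^2},\frac{x-x_Q}\ell\Big),\qquad\mathcal L=\partial_t+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2).$$

Then $|u_{\mathbf s}|\le C\ell^2$, $|\nabla u_{\mathbf s}|\le C\ell$ and $|\nabla^2u_{\mathbf s}|+|\mathcal Lu_{\mathbf s}|\le C$. For small $a>0$, the drift $\tilde b=a(\mathcal Lu_{\mathbf s})e_1$ is bounded by $K$.

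Write the corresponding solution as $X=Z+V^{\mathbf s}e_1$. By Itô's formula,

$$V^{\mathbf s}_t=a\,u_{\mathbf s}(t,X_t)-a\int_0^t\nabla u_{\mathbf s}(r,X_r)\cdot dZ_r-a\int_0^t\partial_1u_{\mathbf s}(r,X_r)\,dV^{\mathbf s}_r.$$

The last term is bounded by $Ca^2\ell$. Since $Z$ has bounded drift, it follows that $\|V^{\mathbf s}_t\|_2\le Ca\ell$. Hence $\|\nabla u_{\mathbf s}(r,X_r)-\nabla u_{\mathbf s}(r,Z_r)\|_2\le Ca\ell$, and

$$\Big\|V^{\mathbf s}_T+a\int_0^T\nabla u_{\mathbf s}(r,Z_r)\cdot dZ_r\Big\|_2\le Ca^2\ell.\tag{10}$$

Suppose that $\mathbf s$ and $\mathbf s'$ differ in at least $M/4$ places. Put $v=u_{\mathbf s}-u_{\mathbf s'}$ and $H=\int_0^T\nabla v(r,Z_r)\cdot dZ_r$. Let $\mathbb Q=\Lambda\cdot\mathbb P$ be the Girsanov measure under which $Z$ has no drift. Under $\mathbb Q$, the density of $Z_t$ is bounded below on $[0,1]^d$, uniformly in $t\in[1,2]$. Therefore

$$c\ell^2\le c\iint|\nabla v|^2dx\,dt\le\mathbb E^{\mathbb Q}H^2\le\|H\|_2\|H\|_4\|\Lambda\|_4\le C\ell\,\|H\|_2.$$

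Together with (10), this gives $\|V^{\mathbf s}_T-V^{\mathbf s'}_T\|_2\ge(ca-Ca^2)\ell$. We fix $a$ so that the right side is a positive multiple of $\ell$.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. A greedy choice thus yields at least $e^{M/8}$ vectors at mutual distance at least $M/4$. Taking $\ell$ to be a suitable multiple of $\varepsilon$ completes the proof. ∎

**Remark 4.2.** The bounds that define $\mathcal S$ cannot give Theorem 2.4. Let $\varphi\in C_c^\infty(0,1)$ have unit $L^2$ norm, and put $g_j=\int\sqrt m\,\varphi(mt-j)\,dB^1_t$ for $0\le j<m$. A multilinear polynomial $F$ in these variables satisfies $\|\partial_jF\|_2\le\|F\|_2$. Hence

$$\mathbb E|D_sF|^2\le Cm\|F\|_2^2,\qquad\mathbb E|D_sF-D_{s'}F|^2\le Cm^2|s-s'|\,\|F\|_2^2.$$

So $\mathcal S$ contains a ball of radius $c/m$ in a space of dimension $2^m$. It follows that $\log N(\mathcal S,\varepsilon)\ge e^{c/\varepsilon}$ for small $\varepsilon$.

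## 5. Conditional Laws: Proof of Theorem 2.5

Take $T=1$. Let $\mathbb W$ be Wiener measure on $C([0,1];\mathbb R^{d_C})$, with canonical path $\omega$.

### 5.1. Conditioning on random dates

Let $\mathbf t=(t_1<\dots<t_k)$ be an ordered uniform sample from $[0,1]$, independent of $\omega$. Define an operator on $L^2(\mathbb W)$ by

$$\mathsf A_kF:=\mathbb E_{\mathbf t}\Big[\mathbb E^{\mathbb W}[F\mid\omega_{t_1},\dots,\omega_{t_k}]\Big].$$

For fixed dates, the inner operator is a projection of infinite rank. Its average is nevertheless of Schatten class, with an exponent that does not depend on $k$.

**Lemma 5.1.** *With $q=2d_C+2$, we have $\operatorname{tr}\mathsf A_k^q\le C^k$ for all $k\ge1$.*

*Proof.* Take $q$ independent samples. Let $\pi_i$ be the orthogonal projection of $L^2[0,1]$ onto the span of the functions $1_{[0,t]}$, with $t$ in the $i$-th sample. Put $\Pi=\pi_q\cdots\pi_1$. This operator has rank at most $k$. Let $\lambda_1,\dots,\lambda_k$ be its largest singular values.

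We use the second quantization $\Gamma(S)$ of a contraction $S$, which acts as $S^{\otimes n}$ on the $n$-th chaos. It respects products and adjoints, and conditioning on the $i$-th sample is $\Gamma(\pi_i\otimes\mathrm{Id})$; see [8, Chapter 4]. Thus $\mathsf A_k^q=\mathbb E\,\Gamma(\Pi\otimes\mathrm{Id})$. Taking trace norms gives

$$\operatorname{tr}\mathsf A_k^q\le\mathbb E\prod_{j\le k}(1-\lambda_j)^{-d_C}.\tag{11}$$

For $u\in L^2[0,1]$, put $u_0=u$ and $u_i=\pi_iu_{i-1}$. Then $\|u\|^2-\|\Pi u\|^2=\sum_i\|u_i-u_{i-1}\|^2$, and so

$$q^2\big(\|u\|^2-\|\Pi u\|^2\big)\ge\sum_{i\le q}\|u-u_i\|^2.\tag{12}$$

The function $u_i$ jumps only at the dates of the $i$-th sample, and it vanishes after the last of them.

Merge all the samples, and put $r=q/2$. Let $a_0=0$, and let $a_l$ be the $(rl)$-th smallest date, for $1\le l\le2k$. Put $\ell_l=a_l-a_{l-1}$. Consider the intervals

$$(a_{l-1},a_{l+1})\quad(1\le l<2k)\qquad\text{and}\qquad(a_{2k-1},1].$$

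Each contains fewer than $q$ dates, so each misses one of the samples. Hence some $u_i$ is constant on each of the first $2k-1$ intervals, and some $u_i$ vanishes on the last. Every point lies in at most two of the intervals.

Let $\bar u$ be the projection of $u$ onto the span of the functions $1_{(a_{l-1},a_l)}$, and let $\bar u_l$ be its values. Minimizing over the constant on each of the first $2k-1$ intervals gives

$$2\sum_i\|u-u_i\|^2\ge\|u-\bar u\|^2+\mathcal Q(\bar u),\qquad\mathcal Q(\bar u):=\sum_{l<2k}\frac{\ell_l\ell_{l+1}}{\ell_l+\ell_{l+1}}(\bar u_l-\bar u_{l+1})^2+\ell_{2k}\bar u_{2k}^2.\tag{13}$$

Relative to $\|\bar u\|^2=\sum_l\ell_l\bar u_l^2$, the eigenvalues of $\mathcal Q$ are at most $2$. The change of variables to successive differences has determinant $1$, so the product of these eigenvalues is

$$\mathfrak d=\prod_{l<2k}(1+\ell_l/\ell_{l+1})^{-1}.$$

By (12) and (13), $2q^2(\mathrm{Id}-\Pi^*\Pi)\ge\mathcal Q\oplus\mathrm{Id}$. The min–max principle then gives

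$$\prod_{j\le k}2q^2(1-\lambda_j^2)\ge2^{-2k}\mathfrak d,\qquad\text{and hence}\qquad\prod_{j\le k}(1-\lambda_j)\ge c^k\mathfrak d.$$

The ratios $\ell_l/\ell_{l+1}$ have the joint law of $G_l/G_{l+1}$, where the $G_l$ are independent Gamma variables of shape $r$. Since $1+G_l/G_{l+1}\le(1+G_l)(1+1/G_{l+1})$,

$$\mathbb E\,\mathfrak d^{-d_C}\le\Big(\mathbb E\big[(1+G_1)^{d_C}(1+1/G_1)^{d_C}\big]\Big)^{2k}.$$

The expectation on the right is finite because $r>d_C$. The lemma now follows from (11). ∎

### 5.2. Proof of Theorem 2.5

*Step 1: Expansion over dates.* The path $\omega=(\sigma^c)^{-1}(X^c-\xi^c)$ generates $\mathcal F^0_1$ up to null sets. By Girsanov's theorem, its law has a positive density $\Lambda\in L^2(\mathbb W)$. The process $Y=\widetilde X-\sigma^0\omega$ solves

$$dY_t=\beta(t,Y_t,\omega_t)\,dt+\sigma\,dW_t,\qquad Y_0=\xi,$$

for a Borel function $\beta$ with $|\beta|\le C$. The pair $(\xi,W)$ is independent of $\omega$, so we may freeze $\omega$ in this equation.

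Let $Q_t$ be the semigroup of $\sigma W$. For bounded Borel $\psi$, Itô's formula gives

$$\mathbb E[\psi(Y_t)\mid\omega]=\mathbb E\,Q_t\psi(\xi)+\int_0^t\mathbb E\big[\beta(r,Y_r,\omega_r)\cdot\nabla Q_{t-r}\psi(Y_r)\mid\omega\big]dr.$$

We iterate this identity, using $|\nabla Q_t\psi|\le Ct^{-1/2}\|\psi\|_\infty$. For $|\psi|\le1$ we obtain

$$\mathbb E[\psi(Y_1)\mid\omega]=\mathbb E\,Q_1\psi(\xi)+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<1}g_k(\mathbf t,\omega_{t_1},\dots,\omega_{t_k})\,d\mathbf t.\tag{14}$$

Here, with $t_{k+1}=1$,

$$|g_k|\le C^kp_k(\mathbf t),\qquad p_k(\mathbf t):=\prod_{j\le k}(t_{j+1}-t_j)^{-1/2}\ge1.$$

Dirichlet's integral gives $\int p_k^{3/2}d\mathbf t\le C^k(k!)^{-1/4}$. In particular, the remainder in the iteration tends to zero.

*Step 2: Approximation under $\mathbb W$.* Let $\mathsf T_k$ be the conditional expectation given $\omega$, restricted to $L^2(\sigma(\mathbf t,\omega_{t_1},\dots,\omega_{t_k}))$. Then $\mathsf T_k\mathsf T_k^*=\mathsf A_k$. By Lemma 5.1, the $(n+1)$-th singular value of $\mathsf T_k$ is at most $C^k(n+1)^{-1/(2q)}$.

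Split the $k$-th integral in (14) at $p_k=R$, and put $\rho_k=C^k(k!)^{-1/8}$ with $C$ large. The part with $p_k>R$ is bounded by $\rho_kR^{-1/2}$. The other part equals $\mathsf T_k(g_k1_{\{p_k\le R\}}/k!)$, and the argument of $\mathsf T_k$ has norm at most $\rho_kR^{1/4}$.

Choose $R=(n+1)^{2/(3q)}$. For every $n\ge0$, the set of all possible $k$-th terms then has $n$-width at most $C^k\rho_k(n+1)^{-1/(3q)}$. Give $\lfloor n2^{-k}\rfloor$ dimensions to the $k$-th term and one to the constants. Summing over $k$, we obtain a subspace $E$ of dimension at most $n+1$ such that

$$\operatorname{dist}_{L^2(\mathbb W)}\big(\mathbb E[\psi(Y_1)\mid\omega],E\big)\le Cn^{-1/(3q)}\tag{15}$$

for all admissible $\tilde b$ and all $|\psi|\le1$.

*Step 3: Return to $\mathbb P$.* Partition $[-1/\varepsilon,1/\varepsilon]^{d_C}$ into $M=O(\varepsilon^{-2d_C})$ cells of diameter at most $\varepsilon$, and choose a point $z_i$ in each. Let $\Omega_i$ be the event that $\omega_1$ lies in the $i$-th cell and $\Lambda(\omega)\le\varepsilon^{-2}$. The complement of $\bigcup_i\Omega_i$ has probability at most $C\varepsilon^2$.

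Since $\phi$ is bounded and Lipschitz, $\mathbb E[\phi(\widetilde X_1)\mid\omega]$ is within $C\varepsilon$ in $L^2(\mathbb P)$ of

$$\sum_i1_{\Omega_i}F_i,\qquad F_i:=\mathbb E[\phi(Y_1+\sigma^0z_i)\mid\omega].$$

By (15), there is a fixed space $E$ of dimension $O(\varepsilon^{-3q(d_C+2)})$ that contains some $F'_i$ within $\varepsilon^{d_C+2}$ of each $F_i$ in $L^2(\mathbb W)$. Then

$$\Big\|\sum_i1_{\Omega_i}(F_i-F'_i)\Big\|_2^2\le M\varepsilon^{-2}\varepsilon^{2d_C+4}\le C\varepsilon^2.$$

The space $\sum_i1_{\Omega_i}E$ thus approximates all of $\mathcal C$ within $C\varepsilon$. Its dimension is at most $C\varepsilon^{-1/\alpha}$, where $1/\alpha=2d_C+3q(d_C+2)$. ∎

**Remark 5.2.** Conditional expectations are linear contractions. Theorem 2.5 therefore remains true, with the same constants, when $\mathcal F_T^0$ is replaced by any fixed sub-$\sigma$-field. This includes conditioning on the current value of the common state, or on its values at finitely many dates, as in [14]. The bound does not deteriorate as the number of dates grows.
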